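# A Characterization of Mesh-Uniform Lipschitz Stability in Discretized Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study a nonlinear optimal control problem with fixed horizon, free terminal state, twice continuously differentiable data and an arbitrary closed convex control set. Dontchev, Kolmanovsky, Krastanov, Nicotra and Veliov proved that, under coercivity and isolatedness of the optimal control, its Euler discretization is Lipschitz stable uniformly in the step size. We remove isolatedness and replace coercivity by two weaker second-order conditions. At a local minimizer, and for perturbations that include a time-dependent linear term in the control, these conditions are necessary as well as sufficient. The optimal control may be merely bounded and measurable, the meshes may be nonuniform, and the scheme may be any Runge–Kutta method with positive weights. For the linear perturbations, uniform discrete stability is equivalent to stability of the continuous problem, and the best Lipschitz constants agree in the limit. Under the two conditions we also obtain pointwise Lipschitz estimates, uniform quadratic growth, and discrete minimizers whose states and costates are first-order accurate.

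**Key Words.** optimal control, Runge–Kutta discretization, uniform Lipschitz stability, second-order conditions, Newton/SQP method.

**MSC 2020:** 49K40, 49M25, 49J53, 49M15.

## 1 Introduction

This paper concerns the problem

$$
\text{minimize}\quad J(p,e,x,u)=\int_0^T\big[\varphi(p(t),x(t),u(t))-e(t)^Tu(t)\big]\,dt \tag{1}
$$

subject to

$$
\dot x(t)=g(p(t),x(t),u(t)),\quad u(t)\in U\quad\text{for a.e. }t\in[0,T],\qquad x(0)=0. \tag{2}
$$

Here $x(t)\in\mathbb R^n$, $u\in L^\infty$, and $U\subset\mathbb R^m$ is closed and convex. The parameters $p$ and $e$ are $L^\infty$ functions with reference values $p\equiv\bar p\in\mathbb R^d$ and $e\equiv0$. We write $\mathbb B_a(\cdot)$ for a closed ball of radius $a$. The following is assumed throughout.

– SMOOTHNESS: *$\varphi$, $g$ and their first and second derivatives in $(x,u)$ are continuous on $\mathbb B_1(\bar p)\times\mathbb R^n\times\mathbb R^m$. The functions and these first derivatives are Lipschitz in $p$, uniformly on bounded sets of $(x,u)$.*

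Let $(x^*,u^*)$ be a local minimizer for $(\bar p,0)$ with respect to the $L^\infty$ norm of the control. Let $H=\varphi+q^Tg$, and let $q^*$ solve $\dot q=-\nabla_xH(\bar p,x^*,u^*,q)$, $q(T)=0$.

As $u^*$ may be discontinuous, we work with its *essential graph* $\Gamma$. This is the set of points $(t,v)$ such that, for each neighborhood $O$ of $(t,v)$, the set $\{s\mid(s,u^*(s))\in O\}$ has positive measure. It is compact, contains $(t,u^*(t))$ for a.e. $t$, and is the usual graph when $u^*$ is continuous. Put

$$
z(t,v)=v-\nabla_uH(\bar p,x^*(t),v,q^*(t)),\qquad \zeta^*(t)=z(t,u^*(t)),
$$

and let $\Pi$ be the Euclidean projection onto $U$. By the maximum principle and continuity, $\Pi z(t,v)=v$ on $\Gamma$.

Denote by $A,B,Q,S,R$ the matrices $\nabla_xg,\nabla_ug,\nabla_{xx}H,\nabla_{xu}H,\nabla_{uu}H$. The argument $(t,v)$ means evaluation at $(\bar p,x^*(t),v,q^*(t))$. With all matrices taken at $(t,u^*(t))$, the second variation is

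$$
\Omega(w)=\int_0^T\big(y^TQy+2y^TSw+w^TRw\big)\,dt,\qquad \dot y=Ay+Bw,\quad y(0)=0. \tag{3}
$$

Finally, $\partial_B\Pi(z)$ is the set of limits of Jacobians $\nabla\Pi(z_k)$, where $z_k\to z$ through points of differentiability. Our two conditions are the following.

– LEGENDRE CONDITION: *for all $(t,v)\in\Gamma$, $D\in\partial_B\Pi(z(t,v))$ and $\eta\in\mathbb R^m$ with $w:=D\eta\ne0$,*

$$
w^TR(t,v)w+(\eta-w)^Tw>0. \tag{4}
$$

– REDUCED COERCIVITY: *there is $\alpha>0$ such that, for every measurable selection $D(t)\in\partial_B\Pi(\zeta^*(t))$ and every $\eta\in L^2$, the function $w:=D\eta$ satisfies*

$$
\Omega(w)+\int_0^T(\eta-w)^Tw\,dt\ \ge\ \alpha\|w\|_2^2. \tag{5}
$$

The term $(\eta-w)^Tw$ is nonnegative and accounts for the curvature of $U$. Section 6 makes both conditions explicit for polyhedra and balls.

Our starting point is the following result of Dontchev, Kolmanovsky, Krastanov, Nicotra and Veliov [9, Theorem 1.2].

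**Theorem 1.1** ([9]). *Let $p$ be constant in time, let $e=0$, and let the second derivatives of $\varphi$ and $g$ be locally Lipschitz in $(p,x,u)$. Assume*

- *coercivity: for some $\alpha>0$, $\Omega(w)\ge\alpha\|w\|_2^2$ whenever $w(t)\in U-U$ a.e.;*
- *isolatedness: the graph of $u^*$ is a relatively open subset of $\{(t,v)\mid\Pi z(t,v)=v\}$.*

*Then, on all sufficiently fine uniform meshes, the solution mapping of the optimality system of the Euler discretization has a single-valued Lipschitz localization around $\bar p$. Its radii and Lipschitz constant do not depend on the mesh, and its values give strict local minimizers.*

These hypotheses force $u^*$ to be Lipschitz continuous. If $U$ has interior points, they also require $\Omega$ to be coercive on all of $L^2$, whichever constraints are active.

Theorem 1.1 builds on the stability and error analysis of Dontchev and Hager [5]. Runge–Kutta schemes are treated under coercivity in [7]. When $U$ is described by smooth inequalities with independent active gradients, coercivity can be weakened by taking strongly active constraints into account; see [6] for stability and [15] for convergence of the Euler scheme at regular controls. For such constraints Dontchev and Malanowski [10] characterized Lipschitz stability of the continuous problem. Theirs is the closest precedent for the equivalence (i)⇔(ii) in Theorem 1.3 below. Much of the later work, including [2] and results surveyed in [14], concerns strong subregularity. That property estimates the error of a discrete solution near the reference one, but does not give its uniqueness or its Lipschitz dependence on parameters. In finite dimensions, conditions of the form (4) characterize tilt stability, as shown by Gfrerer and Outrata [13]. We are not aware of an earlier necessary and sufficient condition for mesh-uniform stability.

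We now describe the discretization. Fix a Runge–Kutta method, explicit or implicit, with coefficients $\mathsf a_{jk}$ and weights $\mathsf b_j>0$, $\sum_j\mathsf b_j=1$. Let $\pi$ be a mesh $0=t_0<\dots<t_N=T$ with steps $h_i=t_{i+1}-t_i$ and $h=\max h_i$. With one control $u_{ij}\in U$ per stage, the dynamics are

$$
x_{ij}=x_i+h_i\sum_k\mathsf a_{jk}\,g(p_{ik},x_{ik},u_{ik}),\qquad x_{i+1}=x_i+h_i\sum_k\mathsf b_k\,g(p_{ik},x_{ik},u_{ik}),\qquad x_0=0, \tag{6}
$$

and the cost is $\sum_{i,j}h_i\mathsf b_j[\varphi(p_{ij},x_{ij},u_{ij})-e_{ij}^Tu_{ij}]$.

Split $[t_i,t_{i+1})$ into consecutive intervals $I_{ij}$ of lengths $h_i\mathsf b_j$, called *pieces*. Identify stage values with functions that are constant on the pieces, and let $L_\pi$ denote the space of such functions, in any dimension. Define

$$
(V_\pi f)(t)=\int_0^{t_i}f\,ds+\sum_k\frac{\mathsf a_{jk}}{\mathsf b_k}\int_{I_{ik}}f\,ds,\qquad t\in I_{ij}.
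$$

The discrete problem is then to minimize (1) over $(x,u)\in L_\pi$ with $x=V_\pi g(p,x,u)$ and $u(t)\in U$. With $V_\pi^*$ the $L^2$ adjoint, its optimality system is

$$
x=V_\pi g(p,x,u),\qquad q=V_\pi^*\nabla_xH(p,x,u,q),\qquad e\in\nabla_uH(p,x,u,q)+N_U(u), \tag{7}
$$

where the normal cone $N_U$ is taken pointwise. For Euler's method this is system (16) of [9]. We include the continuous problem as the mesh $\pi=0$, with $h=0$, $L_0=L^\infty$ and $(V_0f)(t)=\int_0^tf\,ds$.

Step functions need not approximate $u^*$ uniformly. We therefore localize around a *center* $\hat u\in L_\pi$, whose quality is measured by

$$
\varepsilon(\pi,\hat u)=h+\|\hat u-u^*\|_1+\operatorname*{ess\,sup}_t\operatorname{dist}\big((t,\hat u(t)),\Gamma\big). \tag{8}
$$

If $u^*$ is continuous, one can take $\hat u=u^*(t_i)$ on $[t_i,t_{i+1})$. Put

$$
\mathcal N_a(\hat u)=\{(x,u)\in L_\pi\mid\|x-x^*\|_\infty\le a,\ \|u-\hat u\|_\infty\le a\}.
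$$

**Theorem 1.2.** *Suppose that the Legendre condition and reduced coercivity hold. Then there are positive numbers $\varepsilon_0,a,b,c,\gamma$ such that the following holds for every mesh $\pi$, including $\pi=0$, and every $\hat u\in L_\pi$ with $\varepsilon(\pi,\hat u)\le\varepsilon_0$.*

*(a) For all $p,e\in L_\pi$ with $\|p-\bar p\|_\infty\le b$ and $\|e\|_\infty\le b$, system (7) has exactly one solution with $(x,u)\in\mathcal N_a(\hat u)$, and in fact $(x,u)\in\mathcal N_{a/2}(\hat u)$. The solutions for two such pairs of parameters satisfy, with $\Delta(t)=|p(t)-p'(t)|+|e(t)-e'(t)|$,*

$$
\|x-x'\|_\infty+\|q-q'\|_\infty\le c\|\Delta\|_1,\qquad |u(t)-u'(t)|\le c\big(\Delta(t)+\|\Delta\|_1\big)\quad\text{a.e.} \tag{9}
$$

*(b) Each of these solutions is a strict local minimizer: every feasible $(\tilde x,\tilde u)\in\mathcal N_a(\hat u)$ satisfies*

$$
J(p,e,\tilde x,\tilde u)\ge J(p,e,x,u)+\gamma\|\tilde u-u\|_2^2. \tag{10}
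$$

*(c) The solution for $(\bar p,0)$ satisfies*

$$
\|x-x^*\|_\infty+\|u-\hat u\|_\infty+\|q-q^*\|_\infty\le c\,\varepsilon(\pi,\hat u). \tag{11}
$$

*Moreover, one can assign a center $\hat u_\pi$ to every mesh $\pi\ne0$ so that $\varepsilon(\pi,\hat u_\pi)\to0$ as $h\to0$ and, for these centers, the right side of (11) can be replaced by $ch$.*

Estimate (9) gives Lipschitz continuity in every $L^r$ norm, $1\le r\le\infty$. The coercivity of Theorem 1.1 implies both of our conditions (Section 6), so Theorem 1.2 contains Theorem 1.1.

For the converse, call $(\pi,\hat u)$ *stable with constants $(a,b,\lambda)$* if, for $p=\bar p$ and each $e\in L_\pi$ with $\|e\|_\infty\le b$, system (7) has exactly one solution with $(x,u)\in\mathcal N_a(\hat u)$, and the map $e\mapsto u$ has Lipschitz constant $\lambda$ in the $L^\infty$ norm.

**Theorem 1.3.** *For the local minimizer $(x^*,u^*)$ the following are equivalent.*

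*(i) The Legendre condition and reduced coercivity hold.*

*(ii) The continuous problem, that is, the pair $(0,u^*)$, is stable with some positive constants $(a,b,\lambda)$.*

*(iii) Some sequence $(\pi_k,\hat u_k)$ with $\pi_k\neq0$ and $\varepsilon(\pi_k,\hat u_k)\to0$ is stable with common positive constants $(a,b,\lambda)$.*

*(iv) For some $\varepsilon_0>0$, all pairs with $\pi\ne0$ and $\varepsilon(\pi,\hat u)\le\varepsilon_0$ are stable with common positive constants $(a,b,\lambda)$.*

*When these hold, the infimum of the possible values of $\lambda$, over all choices of the other constants, is the same in (ii), (iii) and (iv).*

In particular, uniform stability for one scheme along one sequence of meshes implies it for every scheme with positive weights on all fine meshes. The necessity statement refers to the perturbation $e$, since a particular parameter $p$ need not detect instability.

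Section 2 rewrites (7) as a fixed-point equation. The two theorems are proved in Sections 3 and 4. Section 5 treats the Newton/SQP method and Section 6 gives examples.

Below, $\langle\cdot,\cdot\rangle$ is the inner product of $L^2$, and $\preceq$ is the order of symmetric matrices or self-adjoint operators. Matrix functions are identified with multiplication operators, and $\Pi$ acts pointwise on functions. The letter $c$ denotes constants independent of the mesh, the center and the parameters. Measurable selections, including nearest-point and maximizing ones, are provided by [18, Chapter 14].

## 2 The optimality system as a fixed-point equation

All assertions are local. We therefore multiply $\varphi$ and $g$ by a smooth compactly supported function of $(x,u)$ that equals one on the ball of radius $\|x^*\|_\infty+\|u^*\|_\infty+4$. The functions and their derivatives up to order two are then bounded and uniformly continuous. We always assume $\|p-\bar p\|_\infty\le1$.

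**Lemma 2.1.** *For all sufficiently small $h$ the following hold.*

*(a) For $p,u\in L^\infty$, the first two equations in (7) have a unique solution $(x,q)$, and it is bounded by $c$. A pair satisfying them up to residuals of $L^\infty$ norm $\delta$ is within $c\delta$ of $(x,q)$. In particular,*

$$
\|x-x'\|_\infty+\|q-q'\|_\infty\le c\big(\|p-p'\|_1+\|u-u'\|_1\big), \tag{12}
$$

*with an additional term $ch$ if $(x',q')$ is computed for $\pi=0$.*

*(b) The function $G_\pi(p,u):=\nabla_uH(p,x,u,q)$ is the gradient of $u\mapsto J(p,0,x,u)$ with respect to $\langle\cdot,\cdot\rangle$. It is continuously differentiable in $u\in L^\infty$, with derivative $R+K$, where*

$$
Kw=S^Ty+B^T\chi,\qquad y=V_\pi(Ay+Bw),\qquad \chi=V_\pi^*(A^T\chi+Qy+Sw), \tag{13}
$$

*and the matrices are evaluated at $(p,x,u,q)$. The operator $K$ is self-adjoint on $L^2$, and $\|Kw\|_\infty\le c\|w\|_1$.*

*(c) Put $C=I-R$ and $\mathcal C_\pi(p,u)=C-K$. There is a nondecreasing function $\omega$ with $\omega(0+)=0$, independent of $\pi$, such that*

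$$
\big|(\mathcal C_\pi(p,u)w-\mathcal C_\pi(p',u')w)(t)\big|\le\omega\big(\|p-p'\|_\infty+\|u-u'\|_\infty\big)\big(|w(t)|+\|w\|_1\big). \tag{14}
$$

*(d) Let the subscript $*$ refer to $\pi=0$ and $(\bar p,u^*)$. Then $K_*$ is compact on $L^2$. If the subscript $k$ refers to meshes with $h\to0$ and to $(\bar p,u_k)$ with $\|u_k-u^*\|_1\to0$, then, uniformly in $w$,*

$$
\|y_k-y_*\|_\infty+\|\chi_k-\chi_*\|_\infty+\|K_kw-K_*w\|_2\le o(1)\|w\|_2. \tag{15}
$$

*Proof.* The kernel $k_\pi(t,s)$ of $V_\pi$ is bounded by a constant $k_0$ and equals the kernel of $V_0$ when $|t-s|>h$. Hence $V_\pi$ and $V_\pi^*$ map $L^1$ to $L^\infty$ with norm at most $k_0$. They differ from $V_0$ and $V_0^*$ by $O(h)$ as operators on $L^\infty$, and by $O(\sqrt h)$ as operators from $L^2$ to $L^\infty$.

Let $L>0$ bound $|\nabla_xg|$, let $\beta=6k_0L$, and let $h\le1/\beta$. Since $k_\pi(t,s)=0$ for $s>t+h$, the operator with kernel $L|k_\pi|$ has norm at most $k_0L\exp(\beta h)/\beta<1/2$ in $L^1$ with weight $\exp(-\beta t)$. The same holds for the transposed kernel with weight $\exp(\beta t)$. The contraction principle gives existence, uniqueness and the residual estimate in $L^1$. Substituting into the equations gives the bounds in $L^\infty$. This proves (a).

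The same argument applies to the linear equations in (13) and gives $\|y\|_\infty+\|\chi\|_\infty\le c\|w\|_1$. The implicit function theorem in $L^\infty$ yields differentiability and formula (13). We have $\langle q,Ay+Bw\rangle=\langle\nabla_xH,y\rangle$, hence $\langle\nabla_x\varphi,y\rangle=\langle B^Tq,w\rangle$, which identifies the gradient. In the same way,

$$
\langle Kw,w'\rangle=\langle Qy,y'\rangle+\langle Sw,y'\rangle+\langle y,Sw'\rangle,
$$

which is symmetric. This proves (b).

For (c) and (d), subtract two copies of (13) and use the residual estimate. In (c) the coefficient matrices are uniformly close by (12). In (d) they are bounded and converge in $L^2$, so the residuals are $o(1)\|w\|_2$ in $L^\infty$. Compactness of $K_*$ follows from the Arzelà–Ascoli theorem applied to $y_*$ and $\chi_*$. ∎

Note that $\Omega(w)=\langle w-\mathcal C_*w,w\rangle$. We also write $C(t,v)=I-R(t,v)$.

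**The projection.** The map $\Pi$ is nonexpansive and is the gradient of the convex function

$$
\psi(z)=\max_{v\in U}\big(z^Tv-\tfrac12|v|^2\big).
$$

Hence every $D\in\partial_B\Pi(z)$ is symmetric, with $0\preceq D\preceq I$. For $\delta\ge0$ let $\mathcal D_\delta(z)$ be the convex hull of $\bigcup_{|z'-z|\le\delta}\partial_B\Pi(z')$. The mappings $\partial_B\Pi$ and $(\delta,z)\mapsto\mathcal D_\delta(z)$ have nonempty compact values and closed graphs. If $z'$ and $z'+f$ lie in $\mathbb B_\delta(z)$, then

$$
\Pi(z'+f)-\Pi z'\in\mathcal D_\delta(z)f,\qquad \psi(z'+f)\le\psi(z')+f^T\Pi z'+\tfrac12\max_{D\in\mathcal D_\delta(z)}f^TDf. \tag{16}
$$

The first relation is the mean value theorem [3, Proposition 2.6.5], and the second follows from it by integration.

**A normalization.** Multiplying $\varphi$ and $e$ by $s>0$ multiplies $q,G_\pi,R,K$ and $\Omega$ by $s$ and leaves $x$ and $u$ unchanged. It divides $\lambda$ by $s$ in each of (ii)–(iv).

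Conditions (4) and (5) are invariant under this operation. Indeed, on $\Gamma$ it replaces $z$ by $\Theta_s(z)=\Pi z+s(z-\Pi z)$. The map $\Theta_s$ has the Lipschitz inverse $\Theta_{1/s}$, and $\Pi\circ\Theta_s=\Pi$. If $\Pi$ has Jacobian $D$ at $z$, then $\Theta_s$ has the invertible Jacobian $D+s(I-D)$ there, so $\Pi$ has Jacobian $D_s=D(D+s(I-D))^{-1}$ at $\Theta_s(z)$. Thus $D\mapsto D_s$ maps $\partial_B\Pi(z)$ bijectively onto $\partial_B\Pi(\Theta_s(z))$. For $w=D\eta$ and $\eta_s=(D+s(I-D))\eta$ we get

$$
D_s\eta_s=w,\qquad(\eta_s-w)^Tw=s(\eta-w)^Tw.
$$

So the left sides of (4) and (5) are multiplied by $s$.

Taking $s$ small, we assume from now on that for all $\pi,p,u$ considered,

$$
\tfrac12I\preceq C\preceq\tfrac32I\quad\text{pointwise},\qquad \tfrac12I\preceq\mathcal C_\pi(p,u)\preceq\tfrac32I\quad\text{on }L^2. \tag{17}
$$

Following Robinson's normal map formulation [17], the substitutions $u=\Pi\zeta$ and $\zeta=u-G_\pi(p,u)+e$ put the solutions of (7) in one-to-one correspondence with those of

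$$
F_\pi(p,\zeta):=\zeta-\Pi\zeta+G_\pi(p,\Pi\zeta)=e,\qquad\zeta\in L_\pi. \tag{18}
$$

These are the fixed points of the projected gradient map $\zeta\mapsto\Pi\zeta-G_\pi(p,\Pi\zeta)+e$. Its linearizations $\mathcal CD$ become symmetric in the inner product defined by $\mathcal C^{-1}$. A related symmetrization underlies the forward–backward envelope [16]. Here it makes our conditions linear in $D$.

**Lemma 2.2.** *The Legendre condition holds if and only if, for some $\theta\in(0,1)$,*

$$
D\preceq\theta\,C(t,v)^{-1}\quad\text{for all }(t,v)\in\Gamma,\ D\in\partial_B\Pi(z(t,v)). \tag{19}
$$

*Reduced coercivity holds if and only if, for some $\theta\in(0,1)$,*

$$
D\preceq\theta\,\mathcal C_*^{-1}\ \text{ on }L^2\quad\text{for all measurable selections }D\text{ of }\partial_B\Pi(\zeta^*). \tag{20}
$$

*Each of (19) and (20) remains valid with $\mathcal D_0$ in place of $\partial_B\Pi$.*

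*Proof.* Put $X=D^{1/2}\mathcal C_*D^{1/2}$. It has the same norm as $\mathcal C_*^{1/2}D\mathcal C_*^{1/2}$, so the inequality in (20) means $\|X\|\le\theta$. For $\xi=D^{1/2}\eta$ and $w=D\eta$, the left side of (5) equals $\|\xi\|_2^2-\langle X\xi,\xi\rangle$, and

$$
\tfrac23\langle X\xi,\xi\rangle\le\|w\|_2^2\le\|\xi\|_2^2.
$$

Also, $X$ vanishes on the orthogonal complement of the range of $D^{1/2}$. Thus (5) gives $\|X\|\le(1+2\alpha/3)^{-1}$, and $\|X\|\le\theta$ gives (5) with $\alpha=1-\theta$.

By the same calculation, (4) says that $|D^{1/2}C(t,v)D^{1/2}|<1$ on a compact set of triples $(t,v,D)$. This is (19).

Inequality (19) is preserved by convex combinations. For (20), fix $f\in L^2$. The maximum of $f(t)^TDf(t)$ over $\mathcal D_0(\zeta^*(t))$ is attained by a measurable selection of $\partial_B\Pi(\zeta^*)$, to which (20) applies. ∎

Let $\mathcal C=C-K$ be one of the operators $\mathcal C_\pi(p,u)$. Call a measurable matrix function $D$ with $0\preceq D\preceq I$ *$\theta$-dominated by $\mathcal C$* if

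$$
D(t)\preceq\theta\,C(t)^{-1}\ \text{ a.e.}\qquad\text{and}\qquad D\preceq\theta\,\mathcal C^{-1}\ \text{ on }L^2.
$$

**Lemma 2.3.** *Let $\theta\in(0,1)$. There is a norm $\|\cdot\|_{\mathcal C}$ on $L^\infty$, equivalent to $\|\cdot\|_\infty$ uniformly in $\mathcal C$, such that*

$$
\|\mathcal CD\eta\|_{\mathcal C}\le\tfrac{1+\theta}2\|\eta\|_{\mathcal C}
$$

*for every $\theta$-dominated $D$. For such $D$ the operator $I-\mathcal CD$ is invertible on $L^\infty$, and $\eta=(I-\mathcal CD)^{-1}f$ satisfies*

$$
|\eta(t)|\le c\big(|f(t)|+\|f\|_1\big)\quad\text{a.e.}, \tag{21}
$$

*with $c$ independent of $\mathcal C$ and $D$.*

*Proof.* Let $n_1(\eta)=\|C^{-1/2}\eta\|_\infty$ and $n_2(\eta)=\|\mathcal C^{-1/2}\eta\|_2$. Domination, (17) and the bound on $K$ give a constant $c_1$ with

$$
n_2(\mathcal CD\eta)\le\theta n_2(\eta),\qquad n_1(\mathcal CD\eta)\le\theta n_1(\eta)+c_1n_2(\eta).
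$$

The norm $n_1+2c_1(1-\theta)^{-1}n_2$ therefore has the required property, and $(I-\mathcal CD)^{-1}$ is uniformly bounded on $L^\infty$.

Pointwise domination shows that $\eta_0=(I-CD)^{-1}f$ satisfies $|\eta_0(t)|\le c|f(t)|$. Since $(I-\mathcal CD)(\eta-\eta_0)=-KD\eta_0$, we get $\|\eta-\eta_0\|_\infty\le c\|f\|_1$, and (21) follows. ∎

## 3 Proof of Theorem 1.2

We first transfer (19) and (20) to the discrete problem. The operators $\mathcal C_\pi(\bar p,\hat u)$ need not converge to $\mathcal C_*$ in norm, because $\hat u$ may be far from $u^*$ on a small set. On that set the Legendre condition takes over.

**Lemma 3.1.** *Under the hypotheses of Theorem 1.2 there are $\theta\in(0,1)$ and $\delta>0$ such that, if $\varepsilon(\pi,\hat u)\le\delta$, every measurable selection $D(t)\in\mathcal D_\delta(z(t,\hat u(t)))$ is $\theta$-dominated by $\mathcal C_\pi(\bar p,\hat u)$.*

*Proof.* Let (19) and (20) hold with $\theta_0$, and fix $\theta\in(\theta_0,1)$. Suppose that the assertion fails for $\delta_k\to0$, with data $\pi_k,\hat u_k,D_k$ and operators $\mathcal C_k=C_k-K_k$. Put

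$$
Y_k=D_k^{1/2}C_kD_k^{1/2},\qquad X_k=D_k^{1/2}\mathcal C_kD_k^{1/2}.
$$

By (12), $C_k-C(\cdot,\hat u_k)\to0$ uniformly. Compactness of $\Gamma$, closedness of the graph of $\mathcal D$ and (19) give $\limsup\|Y_k\|_\infty\le\theta_0$.

Pass to a subsequence with $\hat u_k\to u^*$ a.e., and let $\tilde D_k(t)$ be a point of $\mathcal D_0(\zeta^*(t))$ nearest to $D_k(t)$. Then $D_k-\tilde D_k\to0$ and $C_k\to C_*$ a.e. Given $\mu>0$, Egorov's theorem makes both convergences uniform on a set $E$ whose complement has measure at most $\mu$.

Let $\|\xi\|_2=1$, and write $\xi=\xi'+\xi''$ with $\xi'=1_E\xi$. By (15), by (20) for $\tilde D_k$, and by uniform continuity of the matrix square root,

$$
\langle X_k\xi',\xi'\rangle\le(\theta_0+o(1))\|\xi'\|_2^2.
$$

Since $K_k$ is uniformly bounded from $L^1$ to $L^\infty$,

$$
\langle X_k\xi,\xi\rangle\le\langle X_k\xi',\xi'\rangle+\langle Y_k\xi'',\xi''\rangle+c\|\xi''\|_1\le\theta_0+o(1)+c\sqrt\mu,
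$$

uniformly in $\xi$. Taking $\mu$ small, we find $\|X_k\|\le\theta$ and $\|Y_k\|_\infty\le\theta$ for large $k$. This is a contradiction. ∎

Next we construct centers. Put $\Phi(t,v)=(g,\nabla_xH)$, evaluated at $(\bar p,x^*(t),v,q^*(t))$. This function is bounded and Lipschitz. Define

$$
\rho(\pi,\hat u)=h+\operatorname*{ess\,sup}_t\operatorname{dist}((t,\hat u(t)),\Gamma)+\max_t\Big|\int_0^t[\Phi(s,\hat u(s))-\Phi(s,u^*(s))]\,ds\Big|.
$$

Clearly $\rho\le c\varepsilon$. The following lemma uses smoothness only. It is similar in spirit to sum-up rounding [19].

**Lemma 3.2.** *For the meshes $\pi\ne0$ there are $\hat u_\pi\in L_\pi$ with $\rho(\pi,\hat u_\pi)\le ch$ and $\varepsilon(\pi,\hat u_\pi)\to0$ as $h\to0$.*

*Proof.* We use a theorem of Bárány and Grinberg [1]: if $W_1,W_2,\dots$ are subsets of the unit ball of $\mathbb R^l$, each containing the origin in its convex hull, then there are $w_j\in W_j$ with $|w_1+\dots+w_k|\le2l$ for all $k$.

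List the pieces in order as $I_1,I_2,\dots$. Let $\bar u$ be the piecewise mean of $u^*$, so that $\|\bar u-u^*\|_1\to0$ as $h\to0$. Put

$$
f(t)=\big(\Phi(t,u^*(t)),\ |u^*(t)-\bar u(t)|\big).
$$

In finite dimensions the mean of a bounded function lies in the convex hull of its values, even after a null set is discarded. So the sets

$$
W_j=\Big\{|I_j|f(\sigma)-\int_{I_j}f\,dt\ \Big|\ \sigma\in I_j,\ (\sigma,u^*(\sigma))\in\Gamma\Big\}
$$

contain the origin in their convex hulls. They lie in a ball of radius $ch$. We obtain points $\sigma_j\in I_j$ for which all partial sums have norm at most $ch$.

Set $\hat u_\pi=u^*(\sigma_j)$ on $I_j$. Its graph is within $h$ of $\Gamma$. The first component of $f$ and the Lipschitz continuity of $\Phi$ give $\rho\le ch$. The second gives $\|\hat u_\pi-\bar u\|_1\le\|u^*-\bar u\|_1+ch$. ∎

We turn to the theorem. Take $\theta$ and $\delta$ from Lemma 3.1, and write $\mathcal C=\mathcal C_\pi(\bar p,\hat u)$ and $\rho=\rho(\pi,\hat u)$. We choose a small radius $r$, then $a\le r$, then $\varepsilon_0,b\le a$, each small in terms of the preceding choices. The constants $c$ do not depend on these numbers.

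**Existence, uniqueness and (c).** The pair $(x^*,q^*)$ satisfies the first two equations of (7) for $(\bar p,\hat u)$ up to residuals $c\rho$. By Lemma 2.1(a), the function $\hat\zeta=\hat u-G_\pi(\bar p,\hat u)\in L_\pi$ is within $c\rho$ of $z(\cdot,\hat u)$. Since $z$ is Lipschitz and $\Pi z(t,v)=v$ on $\Gamma$, also $\|\Pi\hat\zeta-\hat u\|_\infty\le c\rho$.

The map $\Psi(\zeta)=\Pi\zeta-G_\pi(p,\Pi\zeta)+e$ sends $L_\pi$ to itself, and

$$
\|\Psi(\hat\zeta)-\hat\zeta\|_\infty\le c\big(\rho+\|p-\bar p\|_\infty+\|e\|_\infty\big). \tag{22}
$$

Let $\mathcal B=\{\zeta\in L_\pi\mid\|\zeta-\hat\zeta\|_{\mathcal C}\le r\}$. For small $r$, all elements of $\mathcal B$ are within $\delta/2$ of $z(\cdot,\hat u)$.

Take $\zeta,\zeta'\in\mathcal B$ and put $\eta=\zeta-\zeta'$. By (16) and Lemma 3.1, $\Pi\zeta-\Pi\zeta'=D\eta$ for some $\theta$-dominated $D$. Integrating the derivative of $u\mapsto u-G_\pi(p,u)$ from $\Pi\zeta'$ to $\Pi\zeta$ and using (14), we get

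$$
\big|(\Psi(\zeta)-\Psi(\zeta')-\mathcal CD\eta)(t)\big|\le\omega(cr)\big(|\eta(t)|+\|\eta\|_1\big). \tag{23}
$$

By Lemma 2.3, for small $r$ the map $\Psi$ is a contraction on $\mathcal B$ with constant $(3+\theta)/4$. By (22) it maps $\mathcal B$ into itself when $\varepsilon_0$ and $b$ are small. Its fixed point gives a solution of (7) with

$$
\|x-x^*\|_\infty+\|u-\hat u\|_\infty+\|q-q^*\|_\infty\le c\big(\rho+\|p-\bar p\|_\infty+\|e\|_\infty\big).
$$

So $(x,u)\in\mathcal N_{a/2}(\hat u)$ for small $\varepsilon_0$ and $b$. Part (c) follows from $\rho\le c\varepsilon$ and Lemma 3.2.

For any solution with $(x,u)\in\mathcal N_a(\hat u)$, the function $\zeta=u-G_\pi(p,u)+e$ is within $ca$ of $\hat\zeta$. If $a$ is small, it lies in $\mathcal B$ and is the fixed point just found.

**The Lipschitz estimate.** Let $\zeta,\zeta'$ be the fixed points for $(p,e)$ and $(p',e')$, and let $\eta=\zeta-\zeta'$. By (12), changing the parameters changes $\Psi(\zeta')(t)$ by at most $c(\Delta(t)+\|\Delta\|_1)$. Thus (23) and (21) give

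$$
|\eta(t)|\le c\,\omega(cr)\big(|\eta(t)|+\|\eta\|_1\big)+c\big(\Delta(t)+\|\Delta\|_1\big).
$$

For small $r$, integration gives $\|\eta\|_1\le c\|\Delta\|_1$, and then $|\eta(t)|\le c(\Delta(t)+\|\Delta\|_1)$. Nonexpansiveness of $\Pi$ and (12) yield (9).

**Quadratic growth.** Put $w=\tilde u-u$ and $f=\mathcal Cw$. For small $a$ we have $\|f\|_\infty\le\delta/2$. By the definition of $\psi$ and (16), there is a $\theta$-dominated $D$ such that, pointwise,

$$
(\zeta+f)^T\tilde u-\tfrac12|\tilde u|^2\le\psi(\zeta+f)\le\zeta^Tu-\tfrac12|u|^2+f^Tu+\tfrac12f^TDf.
$$

Since $\zeta-u=e-G_\pi(p,u)$ and $\langle Df,f\rangle\le\theta\langle\mathcal Cw,w\rangle$, rearranging and integrating gives

$$
\langle G_\pi(p,u)-e,w\rangle\ge\big(1-\tfrac\theta2\big)\langle\mathcal Cw,w\rangle-\tfrac12\|w\|_2^2.
$$

By Taylor's formula, (14) and (17),

$$
\begin{aligned}
J(p,e,\tilde x,\tilde u)-J(p,e,x,u)&\ge\langle G_\pi(p,u)-e,w\rangle+\tfrac12\langle w-\mathcal Cw,w\rangle-c\,\omega(ca)\|w\|_2^2\\
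&\ge\Big(\frac{1-\theta}4-c\,\omega(ca)\Big)\|w\|_2^2.
\end{aligned}
$$

This proves (10) for small $a$ and completes the proof of Theorem 1.2. ∎

## 4 Proof of Theorem 1.3

By Theorem 1.2, (i) implies (ii) and (iv). By Lemma 3.2, (iv) implies (iii) with the same constants. For the remaining assertions write $F=F_0(\bar p,\cdot)$, so that $F\zeta^*=0$. We pass through the following property: for some $\delta>0$,

$$
\|\Pi\zeta-\Pi\zeta'\|_\infty\le\lambda\|F\zeta-F\zeta'\|_\infty\qquad\text{for all }\zeta,\zeta'\in\mathbb B_\delta(\zeta^*)\subset L^\infty. \tag{24}
$$

**Step 1: each of (ii) and (iii) implies (24) with the same $\lambda$.** For (ii) this follows from (18) and continuity of $F$.

Assume (iii). Fix $\zeta,\zeta'\in\mathbb B_\delta(\zeta^*)$ and put $Z=(\zeta,\zeta')$. Discard a null set outside which $\Pi\zeta^*=u^*$ and the essential bounds on $\zeta-\zeta^*$, $\zeta'-\zeta^*$, $Z$, $F\zeta$, $F\zeta'$ and $F\zeta-F\zeta'$ hold pointwise. We construct $\sigma_k\in L_{\pi_k}$, with values in the rest of $[0,T]$, such that

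$$
\sup_t|\sigma_k(t)-t|\to0,\qquad\|u^*\circ\sigma_k-\hat u_k\|_\infty\to0,\qquad\|Z\circ\sigma_k-Z\|_1\to0. \tag{25}
$$

Let $\bar Z_k$ be the piecewise mean of $Z$. Put $W_k=|Z-\bar Z_k|+|u^*-\hat u_k|$ and $\mu_k=\|W_k\|_1\to0$. On a piece where the mean of $W_k$ is at most $\sqrt{\mu_k}$, let $\sigma_k$ be a point of that piece at which $W_k$ does not exceed its mean. The other pieces have total length at most $\sqrt{\mu_k}$. On each of them, the definition of $\Gamma$ lets us choose $\sigma_k$ so that $(\sigma_k,u^*(\sigma_k))$ is within $2\varepsilon(\pi_k,\hat u_k)$ of $(t,\hat u_k(t))$ for some $t$ in the piece. Then $\|Z\circ\sigma_k-\bar Z_k\|_1\le\mu_k+c\sqrt{\mu_k}$, and (25) follows.

By (12), the discrete states and costates of $\Pi\zeta\circ\sigma_k$ converge uniformly to the continuous ones of $\Pi\zeta$. Hence

$$
F_{\pi_k}(\bar p,\zeta\circ\sigma_k)-(F\zeta)\circ\sigma_k\to0\quad\text{uniformly},
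$$

and likewise for $\zeta'$. If $\delta$ is small in terms of $a$ and $b$, then for large $k$ we have two discrete solutions in $\mathcal N_a(\hat u_k)$, for perturbations of norm at most $b$. Stability gives

$$
\|(\Pi\zeta-\Pi\zeta')\circ\sigma_k\|_\infty\le\lambda\|F\zeta-F\zeta'\|_\infty+o(1).
$$

The $L^\infty$ norm is lower semicontinuous under $L^1$ convergence, so (24) follows.

**Step 2: (24) and local optimality imply**

$$
\langle F\zeta-F\zeta',\Pi\zeta-\Pi\zeta'\rangle\ge0\qquad\text{for }\zeta,\zeta'\text{ near }\zeta^*. \tag{26}
$$

We show that the nearby stationary points are minimizers. In finite dimensions this is known from [11]. To make up for the lack of compactness we use Ekeland's principle [12] in the $L^1$ metric; compare its use for affine problems in [4].

Write $J(u)$ for the continuous cost at $(\bar p,0)$, and let

$$
\mathcal U_\beta=\{u\mid u(t)\in U\cap\mathbb B_\beta(u^*(t))\text{ a.e.}\}.
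$$

This set is complete in $L^1$, and $J$ is bounded and continuous on it. If $x,q$ correspond to $u$ and $x'$ to $u'$, integration by parts and (12) give

$$
\begin{aligned}
J(u')-J(u)&=\int_0^T\big[H(\bar p,x',u',q)-H(\bar p,x,u,q)-\nabla_xH(\bar p,x,u,q)^T(x'-x)\big]dt\\
&=\int_0^T\big[H(\bar p,x,u',q)-H(\bar p,x,u,q)\big]dt+O(\|u'-u\|_1^2).
\end{aligned}
$$

Call $u\in\mathcal U_\beta$ an *$(e,\kappa)$-point* if it is an $L^1$-local minimizer of $u'\mapsto J(u')-\langle e,u'\rangle+\kappa\|u'-u\|_1$ on $\mathcal U_\beta$. For such a point and a.e. $t$,

$$
u(t)\ \text{ minimizes }\ v\mapsto H(\bar p,x(t),v,q(t))-e(t)^Tv+\kappa|v-u(t)|\ \text{ on }U\cap\mathbb B_\beta(u^*(t)). \tag{27}
$$

Otherwise a measurable selection would lower this expression by a fixed amount on a set of positive measure. Using it on a subset of small measure $\mu$ would give a decrease of order $\mu$ against a remainder $O(\mu^2)$.

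For $(\tau,v)\in\Gamma$, call $E_k$ *needle sets at $(\tau,v)$* if they have positive measure and $(t,u^*(t))\to(\tau,v)$ uniformly for $t\in E_k$. They exist by the definition of $\Gamma$, and their measures tend to zero.

Choose $\beta$ so small that $u^*$ minimizes $J$ on $\mathcal U_{3\beta}$, and that $|z(t,v')-z(t,v)|\le\delta/2$ whenever $|v'-v|\le\beta$. Apply (27) to $u^*$ with radius $3\beta$ and pass to the limit. For each $(\tau,v)\in\Gamma$, we find that $v$ minimizes $H(\bar p,x^*(\tau),\cdot,q^*(\tau))$ on $U\cap\mathbb B_{2\beta}(v)$.

It is the only minimizer in $\mathbb B_\beta(v)$. Indeed, any such minimizer $v'$ satisfies $\Pi z(\tau,v')=v'$. Let $\zeta_k$ equal $z(\tau,v')$ on needle sets at $(\tau,v)$, and $\zeta^*$ elsewhere. Then $\|F\zeta_k\|_\infty\to0$ by (12), and (24) gives $v'=v$.

We claim that there is $r>0$ with the following property:

(P) *If $u$ is an $(e,\kappa)$-point with $\|u-u^*\|_1\le2r$, $\|e\|_\infty\le r$ and $\kappa\le r$, then $u=\Pi\zeta$ for some $\zeta\in\mathbb B_\delta(\zeta^*)$ with $\|F\zeta-e\|_\infty\le\kappa$.*

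Consider such points $u_k$ for $r_k\to0$, and times $\tau_k$ at which (27) holds and $(\tau_k,u^*(\tau_k))\in\Gamma$. At any cluster point $(\tau,v,v')$ of $(\tau_k,u^*(\tau_k),u_k(\tau_k))$, we have $v'\in U\cap\mathbb B_\beta(v)$, and the Hamiltonian at $v'$ is at most its value at $v$. So $v'=v$, which shows that $\|u_k-u^*\|_\infty\to0$.

For small $r$ the ball constraint in (27) is therefore inactive, and $e-G_0(\bar p,u)$ is pointwise within $\kappa$ of $N_U(u)$. Let $\nu$ be its pointwise projection onto $N_U(u)$, and put $\zeta=u+\nu$. Then $\Pi\zeta=u$ and $\|F\zeta-e\|_\infty\le\kappa$. Moreover $\zeta=u-G_0(\bar p,u)+F\zeta$ is uniformly close to $\zeta^*$. This proves (P).

Next, with $\inf\emptyset=\infty$,

$$
m_0:=\inf\{J(u)-J(u^*)\mid u\in\mathcal U_\beta,\ r/2\le\|u-u^*\|_1\le r\}>0.
$$

If not, Ekeland's principle on $\mathcal U_\beta$ yields $(0,\kappa_k)$-points $u_k$ with $\kappa_k\to0$ and $r/4\le\|u_k-u^*\|_1\le2r$. But (P) and (24) give $\|u_k-u^*\|_\infty\le\lambda\kappa_k$, a contradiction.

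Now let $\zeta\in\mathbb B_\delta(\zeta^*)$ be so close to $\zeta^*$ that $e=F\zeta$ satisfies $\|e\|_\infty\le r$ and $r\|e\|_\infty<m_0$. Put

$$
\mathcal W=\{u\in\mathcal U_\beta\mid\|u-u^*\|_1\le r\}.
$$

Every minimizing sequence for $J-\langle e,\cdot\rangle$ on $\mathcal W$ eventually satisfies $\|u-u^*\|_1<r/2$. Ekeland's principle on $\mathcal W$ thus gives a minimizing sequence of $(e,\kappa_k)$-points with $\kappa_k\to0$. By (P) and (24) it converges uniformly to $\Pi\zeta$. So $\Pi\zeta$ minimizes $J-\langle F\zeta,\cdot\rangle$ on $\mathcal W$. Adding the resulting inequalities for $\zeta$ and $\zeta'$ gives (26).

**Step 3: (24) and (26) imply (i).** Fix a measurable selection $D$ of $\partial_B\Pi(\zeta^*)$ and $\eta\in L^\infty$. The pairs $(\zeta^*(t),D(t))$ lie in a bounded part of the closure of the graph of $\nabla\Pi$. Using finite nets, we find finitely valued measurable functions $\zeta_k$, with values at points of differentiability of $\Pi$, such that $\zeta_k\to\zeta^*$ and $D_k:=\nabla\Pi(\zeta_k)\to D$ uniformly.

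Since $\zeta_k$ takes finitely many values, $\Pi$ and $F$ are Fréchet differentiable at $\zeta_k$ as maps on $L^\infty$. By (14), $F'(\zeta_k)=I-\mathcal C_*D_k+o(1)$ in operator norm. Differentiating (24) and (26) gives, for every $\eta_k\in L^\infty$,

$$
\|D_k\eta_k\|_\infty\le\lambda\|F'(\zeta_k)\eta_k\|_\infty,\qquad\langle F'(\zeta_k)\eta_k,D_k\eta_k\rangle\ge0. \tag{28}
$$

With $\eta_k=\eta$, the limit is

$$
\|D\eta\|_\infty\le\lambda\|\eta-\mathcal C_*D\eta\|_\infty,\qquad\langle\eta-\mathcal C_*D\eta,D\eta\rangle\ge0. \tag{29}
$$

Now also fix $(\tau,v)\in\Gamma$, $D_0\in\partial_B\Pi(z(\tau,v))$ and $\eta_0\in\mathbb R^m$. On needle sets $E_k$ at $(\tau,v)$, redefine $\zeta_k$ to be a point $z_k$, where $z_k\to z(\tau,v)$ and $\nabla\Pi(z_k)\to D_0$. We still have $\zeta_k\to\zeta^*$ uniformly, so (28) remains valid. Take $\eta_k=\eta_0$ on $E_k$ and $\eta_k=\eta$ elsewhere. Since $D_k\eta_k\to D\eta$ in $L^1$, the first inequality in (28) yields

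$$
|D_0\eta_0|\le\lambda\max\Big\{\|\eta-\mathcal C_*D\eta\|_\infty,\ \big|\eta_0-C(\tau,v)D_0\eta_0+S(\tau,v)^Ty_*(\tau)+B(\tau,v)^T\chi_*(\tau)\big|\Big\}, \tag{30}
$$

where $y_*,\chi_*$ solve (13) at the reference solution for $w=D\eta$. Taking $\eta=0$ and dividing the second inequality in (28) by $|E_k|$, we also get

$$
(\eta_0-C(\tau,v)D_0\eta_0)^TD_0\eta_0\ge0.
$$

The last inequality says that $Y=D_0^{1/2}C(\tau,v)D_0^{1/2}$ has norm at most one. Suppose $Y\xi=\xi\ne0$. Then $\eta_0=C(\tau,v)D_0^{1/2}\xi$ satisfies $\eta_0=C(\tau,v)D_0\eta_0\ne0$, contradicting (30) with $\eta=0$. So $|Y|<1$. The Legendre condition follows, and (19) holds with some $\theta_0<1$.

By (29), the operator $X=D^{1/2}\mathcal C_*D^{1/2}$ has $L^2$ norm $\mu\le1$. Suppose that $\mu>\theta_0$. The nonnegative operator $X$ is a compact perturbation of $D^{1/2}C_*D^{1/2}$, whose norm is at most $\theta_0$. By Weyl's theorem $\mu$ is an eigenvalue of $X$. If $\xi$ is an eigenvector, then $\eta=\mathcal C_*D^{1/2}\xi$ is nonzero and $\mathcal C_*D\eta=\mu\eta$. Hence

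$$
(\mu I-C_*D)\eta=-K_*D\eta\in L^\infty.
$$

By (19), the matrices $\mu I-C_*(t)D(t)$ have essentially bounded inverses, so $\eta\in L^\infty$. Now (29) gives

$$
\mu\|\eta\|_\infty\le c\|D\eta\|_\infty\le c\lambda(1-\mu)\|\eta\|_\infty,
$$

where $c$ is the norm of $\mathcal C_*$ on $L^\infty$. Thus $\|X\|\le\max\{\theta_0,c\lambda/(1+c\lambda)\}<1$ for every selection $D$. This is (20), so (i) holds. The four statements are therefore equivalent.

**Step 4: the constants.** Let $\lambda^*$ be the infimum of the $\lambda$ for which (24) holds with some $\delta$. By Step 1, the infima in (ii), (iii) and (iv) are at least $\lambda^*$. Theorem 1.2 and (24), with $b$ small, show that the infimum in (ii) equals $\lambda^*$. It remains to prove that (24) implies (iv) with any constant $\lambda'>\lambda$.

Let $\pi\ne0$, so that $L_\pi$ is finite-dimensional. The solution map $e\mapsto\zeta(e)$ of Section 3 is Lipschitz. The set of $\zeta\in L_\pi$ having a value at which $\Pi$ is not differentiable is null, and so is its image under the Lipschitz map $F_\pi(\bar p,\cdot)$. For a.e. $e$, therefore, $\zeta(\cdot)$ is differentiable at $e$ and $D=\nabla\Pi(\zeta(e))$ exists. By (18), the derivative of $e\mapsto u$ in a direction $f$ is then $D\eta$, where

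$$
\eta-\mathcal C_\pi(\bar p,u)D\eta=f,\qquad\|\eta\|_\infty\le c\|f\|_\infty.
$$

A Lipschitz map on a ball has constant $\lambda'$ if its derivative has norm at most $\lambda'$ a.e.

Suppose that no decrease of $\varepsilon_0$ and $b$ in Theorem 1.2 gives the constant $\lambda'$. Then there are pairs with $\varepsilon(\pi_k,\hat u_k)\to0$, perturbations $e_k\to0$ with solutions $u_k=\Pi\zeta_k$, uniformly bounded $\eta_k\in L_{\pi_k}$, and times $\tau_k$ such that

$$
\eta_k-\mathcal C_kD_k\eta_k=f_k,\qquad\|f_k\|_\infty=1,\qquad|D_k(\tau_k)\eta_k(\tau_k)|>\lambda'. \tag{31}
$$

Here $D_k=\nabla\Pi(\zeta_k)$ and $\mathcal C_k=\mathcal C_{\pi_k}(\bar p,u_k)$. By Theorem 1.2, $u_k-\hat u_k$ and $\zeta_k-z(\cdot,u_k)$ tend to zero uniformly. Along a subsequence, $u_k\to u^*$ a.e. and

$$
(\tau_k,u_k(\tau_k))\to(\tau,v)\in\Gamma,\qquad D_k(\tau_k)\to D_0\in\partial_B\Pi(z(\tau,v)),\qquad\eta_k(\tau_k)\to\eta_0.
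$$

Let $\tilde D_k(t)$ be a point of $\partial_B\Pi(\zeta^*(t))$ nearest to $D_k(t)$. Then $D_k-\tilde D_k\to0$ a.e. By Lemmas 2.2 and 2.3, the functions $\tilde\eta_k=(I-\mathcal C_*\tilde D_k)^{-1}f_k$ exist and are uniformly bounded. By (15) and dominated convergence,

$$
(I-\mathcal C_*\tilde D_k)(\eta_k-\tilde\eta_k)=(\mathcal C_kD_k-\mathcal C_*\tilde D_k)\eta_k\to0\quad\text{in }L^2.
$$

Hence (21) gives $\|\eta_k-\tilde\eta_k\|_2\to0$, and so $\|D_k\eta_k-\tilde D_k\tilde\eta_k\|_2\to0$.

By (15), the discrete solutions of (13) for $w=D_k\eta_k$ and the reference solutions of (13) for $w=\tilde D_k\tilde\eta_k$ differ by $o(1)$ uniformly. The latter are Lipschitz in $t$, uniformly in $k$. Apply (30) to $\tilde D_k,\tilde\eta_k,D_0,\eta_0$. The first entry of the maximum equals one. By (31) at the time $\tau_k$, the second equals $|f_k(\tau_k)|+o(1)$. Thus $|D_0\eta_0|\le\lambda$, whereas (31) gives $|D_0\eta_0|\ge\lambda'$. This contradiction completes the proof. ∎

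## 5 An application to the Newton/SQP method

Mesh-independent convergence of Newton's method was proved under coercivity in [8] and [9]. The usual argument now applies under the weaker conditions.

Let $e=0$, and write $\mathbf v=(x,u,q)$ and $M(\mathbf v)=(g,\nabla_xH,\nabla_uH)$, evaluated pointwise at $(p,\mathbf v)$. The iterate $\mathbf v^{k+1}$ solves (7) with $M(\mathbf v)$ replaced by $M(\mathbf v^k)+M'(\mathbf v^k)(\mathbf v-\mathbf v^k)$.

**Theorem 5.1.** *In addition to the hypotheses of Theorem 1.2, let the second derivatives of $\varphi$ and $g$ be locally Lipschitz in $(x,u)$, uniformly in $p$. After decreasing $\varepsilon_0$ and $b$, there are $\sigma,\Theta>0$ with $\Theta\sigma<1$, independent of $\pi,\hat u,p$, for which the following holds. Let $\bar{\mathbf v}$ be the solution in Theorem 1.2 for $(p,0)$. Each $\mathbf v^0$ in the ball $\mathbb B_\sigma(\bar{\mathbf v})\subset L_\pi$ generates exactly one Newton sequence in this ball, and*

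$$
\|\mathbf v^{k+1}-\bar{\mathbf v}\|_\infty\le\Theta\|\mathbf v^k-\bar{\mathbf v}\|_\infty^2.
$$

*Proof.* Apply Theorem 1.2 with the enlarged parameter $(p,p_1,p_2)$ and the data $g+p_1$ and $\varphi+p_2^Tx$. Conditions (4) and (5) are unchanged. So adding $\xi\in L_\pi$ with $\|\xi\|_\infty\le b$ to $M$ gives a system with a locally unique solution $\mathbf s(\xi)$, where $\mathbf s$ has a uniform Lipschitz constant $c$ and $\mathbf s(0)=\bar{\mathbf v}$.

Let $L$ be a Lipschitz constant of $M'$ near $\bar{\mathbf v}$. Choose $\sigma\le a/2$ with $2L\sigma^2\le b$ and $4cL\sigma\le1$. For $\mathbf v^k$ in the ball, put

$$
\xi_k(\mathbf v)=M(\mathbf v^k)+M'(\mathbf v^k)(\mathbf v-\mathbf v^k)-M(\mathbf v).
$$

On the ball, $\xi_k$ is bounded by $2L\sigma^2$ and has Lipschitz constant $2L\sigma$. Also $\|\xi_k(\bar{\mathbf v})\|_\infty\le\frac L2\|\mathbf v^k-\bar{\mathbf v}\|_\infty^2$. The Newton iterates in the ball are exactly the fixed points of $\mathbf s\circ\xi_k$. This map is a contraction of the ball into itself with constant $1/2$, and the assertion follows with $\Theta=cL$. ∎

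## 6 Special cases and examples

**The hypotheses of Theorem 1.1.** The set $U-U$ is convex and symmetric, so it is a neighborhood of zero in its span. By homogeneity and density, the coercivity in Theorem 1.1 extends to all $L^2$ functions with values in that span. The range of each $D\in\partial_B\Pi(z)$ lies in the span, and $(\eta-w)^Tw=\eta^T(D-D^2)\eta\ge0$. This gives (5).

Testing coercivity with a constant vector on needle sets at $(\tau,v)$, and dividing by their measure, gives $w^TR(\tau,v)w\ge\alpha|w|^2$ on the span. This gives (4). Isolatedness has not been used. When it also holds, $u^*$ is Lipschitz (see [9]), the sampled control is a center with $\varepsilon=O(h)$, and Theorem 1.2 gives Theorem 1.1.

**Polyhedra.** For polyhedral $U$, let $\mathcal K(t,v)$ be the critical cone, consisting of the tangent directions to $U$ at $v$ that are orthogonal to $\nabla_uH$. Then $\partial_B\Pi(z(t,v))$ consists of the orthogonal projectors onto the spans of the faces of $\mathcal K(t,v)$, and the curvature term vanishes. Mesh-uniform stability at a local minimizer is therefore equivalent to the following two requirements:

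- $R(t,v)$ is positive definite on $\operatorname{span}\mathcal K(t,v)$ for all $(t,v)\in\Gamma$;
- $\Omega$ is coercive on the functions with $w(t)\in\operatorname{span}\mathcal K(t,u^*(t))$ a.e.

**Balls.** Let $U=\mathbb B_\varrho(0)$. Where $\nabla_uH\ne0$, the only Jacobian is $\varrho/(\varrho+|\nabla_uH|)$ times the orthogonal projector onto $(\nabla_uH)^\perp$. Elsewhere $\partial_B\Pi$ consists of orthogonal projectors and contains $I$. So the two requirements above apply with $(\nabla_uH)^\perp$ in place of $\operatorname{span}\mathcal K$, and with $R+\varrho^{-1}|\nabla_uH|\,I$ in place of $R$, also inside $\Omega$. In particular, $R$ itself need not be positive on any nonzero direction.

**A problem outside the scope of Theorem 1.1.** Let $\dot x=1$, $U=[-1,1]$ and $\varphi=f(x)u-u^2$. Take $f$ smooth with $|f|\le1$, with infinitely many sign changes in $[0,T]$, and with a zero set of measure zero. The unique optimal control $u^*(t)=-\operatorname{sign}f(t)$ has infinitely many jumps.

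Coercivity fails because $R=-2$. Isolatedness fails at the jumps because both $v=1$ and $v=-1$ are always stationary. On $\Gamma$, however, $|z(t,v)|=|3v-f(t)|\ge2$, so $\partial_B\Pi(z(t,v))=\{0\}$. Both (4) and (5) hold, and Theorem 1.2 applies to every perturbation of the cost and the dynamics that satisfies the smoothness assumption.

**The Legendre condition is needed at every point of $\Gamma$.** Let $T=1$, $\dot x=1$, $U=[0,1]$ and $\varphi=(x-\frac12)^2u$. The unique optimal control is $u^*=0$, and $z(t,0)=-(t-\frac12)^2$. For $t\ne\frac12$ we have $\partial_B\Pi(z(t,0))=\{0\}$, so reduced coercivity holds. Condition (4) fails only at $t=\frac12$, where $D=1$ is allowed and $R=0$. By Theorem 1.3, this single point rules out uniform stability with respect to $e$ along every sequence of meshes and centers with $\varepsilon\to0$.
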